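# Rockafellar's Condition, Lipschitz Selections, and a Characterization of $l^1$ and $l^2$

Claude

*Autonomous unpublished manuscript*

Rockafellar's condition ensures that a closed convex program stays feasible under small perturbations. We ask when feasible points of bounded cost can be chosen as a Lipschitz function of the perturbation. If decisions and perturbations both range over an infinite-dimensional separable real Banach space $E$, we prove that this is possible for all such programs if and only if $E$ is isomorphic to $l^1$ or $l^2$. Among reflexive spaces, the same property characterizes the isomorphs of Hilbert spaces. The proof rests on a splitting theorem for Gaussian vectors in spaces of finite cotype.

## 1. INTRODUCTION

Noll [19] treats bifunctional, Lagrange, and Fenchel duality together. He replaces Slater type hypotheses by Rockafellar's condition, which asks that the set of feasible perturbations be absorbing, and he relates stability to open decompositions of the underlying space. Under Slater's condition, a single decision is feasible for all small perturbations. Under Rockafellar's condition, the decision may have to move with the perturbation. For closed convex data in Banach spaces it can always move continuously. Here we ask when it can move in a Lipschitz way.

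Suppose that decisions and perturbations lie in the same Banach space $E$, and that $E$ is separable, or complemented in its bidual, or contains no copy of $l^1$. We show that a Lipschitz choice always exists exactly when $E$ is isomorphic to some $l^1(\Gamma)$ or $l^2(\Gamma)$ (Theorem 1). Sufficiency has a short proof, and the substance of the paper is the converse. It assumes no basis, lattice structure, or approximation property. We use the Sandwich Theorem to turn inequalities between seminorms into convex constraints, and we test Lipschitz selections of these constraints on Gaussian perturbations. The main inequality needed is Theorem 7.

Earlier positive results give less than Lipschitz continuity. Continuous selections come from the theorems of Robinson and Ursescu [23, 24] combined with Michael's theorem. Borwein and Dontchev [4] obtain selections which are also calm at the reference point. Messerschmidt obtains selections which are pointwise Lipschitz on a dense set [17], and he raises the Lipschitz question for generating cones [18]. On the negative side, Godefroy and Kalton [11] show that a linear surjection between separable Banach spaces has a Lipschitz right inverse only if it has a bounded linear one.

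The closest structural result concerns the dual, linear problem of extending operators, which grew out of work of Lindenstrauss and Rosenthal [16]. Castillo and Plichko [7] prove that a uniformly finitely extensible space is either an $\mathscr L_\infty$-space or a near-Hilbert space of weak type 2. Our division into two cases follows theirs. Using convex cones in place of subspaces allows us to determine the isomorphism type.

## 2. LIPSCHITZ PAIRS

All spaces are real. We write $E'$ for the dual of $E$ and $B_E$ for its closed unit ball.

Let $E,Y$ be Banach spaces, the *decision space* and the *perturbation space*. For a lower semicontinuous convex bifunction $\Phi:E\times Y\to\mathbb R\cup\{\infty\}$ we consider two conditions.

$(\mathrm R)_B$ The set $\{y:\Phi(x,y)<\infty\text{ for some }x\}$ is absorbing in $Y$.

$(\mathrm L)_B$ There is a Lipschitz map $s$ from a neighborhood of $0$ in $Y$ into $E$ such that $y\mapsto\Phi(s(y),y)$ is bounded above.

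The first is Rockafellar's condition in the form of [19, Theorem 8]. The second implies the first, and for constant $s$ it is the Slater type condition $(\mathrm S)_B$ of [19].

A *process* $A:Y\rightrightarrows E$ will mean a set-valued map with nonempty values whose graph is a closed convex cone. By the Robinson–Ursescu theorem,
$$\|A\|=\sup_{\|y\|\le1}\operatorname{dist}(0,A(y))<\infty .$$
We call $(Y,E)$ a *Lipschitz pair* if every process $Y\rightrightarrows E$ has a Lipschitz selection. This property is invariant under isomorphisms, and it is preserved when $E$ is replaced by a closed subspace.

If $s$ is a Lipschitz selection of a process on $rB_Y$, then
$$y\mapsto r^{-1}\|y\|\,s(ry/\|y\|),\qquad 0\mapsto0, \tag{2.1}$$
is a Lipschitz selection on all of $Y$. Thus local selections suffice, and we may always arrange $s(0)=0$.

**THEOREM 1.** *Let $E$ be a Banach space which is separable, or complemented in its bidual, or contains no isomorphic copy of $l^1$. The following are equivalent.*

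(1) *Every lower semicontinuous convex $\Phi:E\times E\to\mathbb R\cup\{\infty\}$ satisfying $(\mathrm R)_B$ satisfies $(\mathrm L)_B$.*

(2) *Whenever $C,D\subseteq E\times E$ are closed and convex and $C-D$ is absorbing, there are Lipschitz maps $c,d$ on a neighborhood of $0$, with values in $C,D$ respectively, such that $z=c(z)-d(z)$.*

(3) *$(E,E)$ is a Lipschitz pair.*

(4) *$E$ is isomorphic to $l^1(\Gamma)$ or to $l^2(\Gamma)$ for some set $\Gamma$.*

The hypothesis covers all dual spaces, and in particular all reflexive spaces. The proof is completed in Section 9.

## 3. SELECTIONS IN $l^1$ AND $l^2$

**PROPOSITION 2.** *$(Y,E)$ is a Lipschitz pair if $Y=l^1(\Gamma)$, or if $Y$ and $E$ are Hilbert spaces.*

*Proof.* Let $A$ be a process. If $Y=l^1(\Gamma)$, choose a bounded family $x_\gamma^\pm\in A(\pm e_\gamma)$. Then
$$s(y)=\sum_\gamma\bigl(y_\gamma^+x_\gamma^++y_\gamma^-x_\gamma^-\bigr)$$
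is a Lipschitz selection.

In the Hilbert case we reduce to weighted quadratic inequalities, as is done for Lipschitz extension in [1]. Fix distinct points $y_0=0,y_1,\dots,y_n$ in $Y$. Call $(x_i)$ *admissible* if $x_0=0$ and $x_i\in A(y_i)$ for all $i$.

Given weights $a_{ij}>0$, $0\le i<j\le n$, let $M$ be the $n\times n$ matrix of the quadratic form $\sum a_{ij}(\xi_i-\xi_j)^2$, where $\xi_0=0$. It is positive definite, and its off-diagonal entries are negative. For large $\lambda$, the matrix $P=I-M/\lambda$ has nonnegative entries and norm less than $1$. Therefore
$$M^{-1/2}=\lambda^{-1/2}\sum_{k\ge0}\binom{2k}{k}4^{-k}P^k$$
has nonnegative entries.

Put $z_j=\sum_i(M^{1/2})_{ji}y_i$, let $u_j$ be the element of least norm in $A(z_j)$, and set $x_i=\sum_j(M^{-1/2})_{ij}u_j$ and $x_0=0$. This family is admissible because the graph of $A$ is a convex cone. Moreover,
$$\sum a_{ij}\|x_i-x_j\|^2=\sum\|u_j\|^2\le\|A\|^2\sum\|z_j\|^2=\|A\|^2\sum a_{ij}\|y_i-y_j\|^2. \tag{3.1}$$

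Let $T$ be the set of real arrays $(t_{ij})$ such that some admissible family satisfies
$$t_{ij}\ge\|x_i-x_j\|^2-\|A\|^2\|y_i-y_j\|^2\qquad(0\le i<j\le n).$$
This set is convex, bounded below, and stable under increasing the entries. It is closed by weak compactness, since $t_{0j}$ bounds $\|x_j\|$.

If $0\notin T$, separation gives weights $a_{ij}\ge0$ with $\inf_T\sum a_{ij}t_{ij}>0$. Since $T$ is bounded below, the weights can be made strictly positive. This contradicts (3.1), so $0\in T$.

Thus $A$ has an $\|A\|$-Lipschitz selection vanishing at $0$ on every finite set containing $0$. Compactness of the product of the weakly compact sets $A(y)\cap\|A\|\|y\|B_E$ gives such a selection on $Y$. ∎

**LEMMA 3.** *Let $(Y,Z\times\mathbb R)$ be a Lipschitz pair. Let $G\subseteq Y\times Z$ be closed and convex with absorbing projection onto $Y$, and let $(0,z_0)\in G$. Then there is a Lipschitz map $s$ on a neighborhood of $0$ with $s(0)=z_0$ and $(y,s(y))\in G$.*

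*Proof.* We may assume $z_0=0$. By the Robinson–Ursescu theorem there is $r>0$ such that $G_1=G\cap(rB_Y\times B_Z)$ projects onto $rB_Y$. Since $G_1$ is bounded, closed, and convex,
$$A(y)=\{(z,t):t\ge0,\ (y,z)\in tG_1\}$$
is a process. Take a Lipschitz selection $(s,t)$ vanishing at $0$. Near $0$ we have $t(y)\le1$, and then $(y,s(y))\in t(y)G_1\subseteq G$. ∎

## 4. GAUSSIAN TESTS

We first collect the facts needed from the local theory of Banach spaces. A general reference is [8].

The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and $|\cdot|$ denotes the Euclidean norm. We write $l^p_n$ for the $n$-dimensional $l^p$-space. For a linear map $U$ from $\mathbb R^n$ to a normed space, put
$$\ell(U)=\mathbb E\|Ug\|,\qquad\sigma(U)=\Bigl(\sum_k\|Ue_k\|^2\Bigr)^{1/2}.$$
The norm $\ell$ satisfies $\ell(UB)\le\|B\|\ell(U)$ for matrices $B$. There is a universal constant $c_0$ such that $\mathbb E[N(g)^2]\le c_0(\mathbb EN(g))^2$ for every seminorm $N$.

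A space has *type 2* if $\ell(U)\le C\sigma(U)$, and *cotype 2* if $\sigma(U)\le C\ell(U)$, with $C$ independent of $n$ and $U$. By Kwapień's theorem [14], a Banach space with both properties is isomorphic to a Hilbert space.

A Banach space is *B-convex* if it does not contain the spaces $l^1_n$ with uniformly bounded distortion. B-convexity and cotype 2 are both preserved by adding a finite-dimensional summand. An infinite-dimensional B-convex space $Y$ has the following properties. They come from the Maurey–Pisier theorem, Pisier's K-convexity theorem [21], and the theorem of Figiel and Tomczak-Jaegermann [10]; see [8, Chaps. 13, 14, 19].

(B1) $Y'$ has finite cotype.

(B2) There is $K$ such that for every $n$ and $U:\mathbb R^n\to Y$ there is $W:\mathbb R^n\to Y'$ with $\ell(W)\le1$ and $\sum_k\langle We_k,Ue_k\rangle\ge\ell(U)/K$.

(B3) The identities of the spaces $l^2_n$ factor through $Y$ with uniformly bounded norms.

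For a finite-dimensional normed space $F$, let $\Lambda(Y,F)\in[0,\infty]$ be the infimum of all $L$ such that every process $Y\rightrightarrows F$ of norm at most $1$ has an $L$-Lipschitz selection vanishing at $0$. Composing processes with linear maps gives two rules.

* If $F$ embeds in $F_1$ with distortion $\kappa$, then $\Lambda(Y,F)\le\kappa\Lambda(Y,F_1)$.
* If $\alpha:Y_1\to Y$ and $\beta:Y\to Y_1$ satisfy $\beta\alpha=I$, then $\Lambda(Y_1,F)\le\|\alpha\|\|\beta\|\Lambda(Y,F)$.

We write $\widehat F$ for $F\times\mathbb R$ with the maximum norm.

**LEMMA 4.** *Let $(Y,E)$ be a Lipschitz pair with $E$ infinite-dimensional. There is a closed subspace $E_0\subseteq E$ of finite codimension such that*
$$\sup\{\Lambda(Y,\widehat F):F\subseteq E_0,\ \dim F<\infty\}<\infty .$$

*Proof.* It suffices to bound $\Lambda(Y,F)$. Indeed, choose a unit vector $e\in E_0$ at distance $1$ from $F$. Then $(x,t)\mapsto x+te$ embeds $\widehat F$ in $E_0$ with distortion at most $4$.

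Suppose no $E_0$ gives a bound. We choose inductively decreasing closed subspaces $E_n$ of finite codimension, finite-dimensional subspaces $F_n\subseteq E_n$, and processes $A_n:Y\rightrightarrows F_n$. First take $E_n$ inside the kernels of finitely many functionals which almost norm $F_1+\dots+F_{n-1}$, so that
$$\|u\|\le2\|u+v\|\qquad(u\in F_1+\dots+F_{n-1},\ v\in E_n).$$
Then choose $F_n$ and $A_n$ such that $\|A_n\|\le1$ and $A_n$ has no $4^n$-Lipschitz selection vanishing at $0$.

The $F_n$ form a Schauder decomposition of their closed span $F_\infty$, with coordinate projections $P_n$ of norm at most $4$. Put
$$A(y)=\{x\in F_\infty:2^nP_nx\in A_n(y)\text{ for all }n\}.$$
The graph is a closed convex cone. Also, $A(y)$ contains $\sum2^{-n}x_n$, where $x_n\in A_n(y)$ and $\|x_n\|\le\|y\|$. Hence $A$ is a process, and it has a Lipschitz selection $s$ with $s(0)=0$. Then $2^nP_ns$ is a selection of $A_n$ with Lipschitz constant at most $2^{n+2}\operatorname{Lip}(s)$. This is impossible for large $n$. ∎

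Both the type estimate and the cotype estimate will come from the next lemma.

**LEMMA 5.** *Let $F$ be finite-dimensional with $\Lambda(Y,\widehat F)<L$. Suppose that linear maps $W:\mathbb R^n\to Y'$ and $V:\mathbb R^n\to F'$ and a seminorm $N$ satisfy*
$$\|Wb\|\le\|Vb\|+N(b)\qquad(b\in\mathbb R^n).$$
*Then every linear map $U:\mathbb R^n\to Y$ satisfies*
$$\sum_k\langle We_k,Ue_k\rangle\le L\,\sigma(V)\sigma(U)+c_0L\,\ell(U)\,\mathbb EN(g).$$

*Proof.* Define
$$A(y)=\{(x,t)\in\widehat F:t\ge0,\ \langle Wb,y\rangle\le\langle Vb,x\rangle+tN(b)\text{ for all }b\}.$$
Its graph is a closed convex cone. If $\|y\|\le1$, the superlinear function $b\mapsto\langle Wb,y\rangle-N(b)$ lies below the seminorm $b\mapsto\|Vb\|$. The Sandwich Theorem puts a linear functional between them. By the Hahn–Banach theorem, this functional has the form $\langle Vb,x\rangle$ with $x\in B_F$. Hence $(x,1)\in A(y)$, and $A$ is a process of norm at most $1$.

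Let $(x(\cdot),t(\cdot))$ be an $L$-Lipschitz selection vanishing at $0$. Insert $y=Ug$ and $b=g$, and take expectations:
$$\sum_k\langle We_k,Ue_k\rangle\le\mathbb E\langle Vg,x(Ug)\rangle+\mathbb E[t(Ug)N(g)].$$
Since $t(Ug)\le L\|Ug\|$, the Cauchy–Schwarz inequality bounds the last term by $c_0L\ell(U)\mathbb EN(g)$. Since $Ug-g_kUe_k$ is independent of $g_k$,
$$\mathbb E\langle Vg,x(Ug)\rangle=\sum_k\mathbb E\bigl[g_k\langle Ve_k,\,x(Ug)-x(Ug-g_kUe_k)\rangle\bigr]\le L\sum_k\|Ve_k\|\|Ue_k\|.$$
The last sum is at most $\sigma(V)\sigma(U)$. ∎

## 5. COTYPE OF THE DECISION SPACE

**PROPOSITION 6.** *Let $(Y,E)$ be a Lipschitz pair of infinite-dimensional spaces, with $Y$ B-convex. Then $E$ has cotype 2.*

*Proof.* By Lemma 4 and (B3), there is $L$ such that $\Lambda(l^2_n,\widehat F)<L$ for all $n$ and all finite-dimensional $F\subseteq E_0$. It suffices to prove that $E_0$ has cotype 2.

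Let $U_0:\mathbb R^n\to E_0$ be nonzero, with range $F$, and put $\sigma=\sigma(U_0)$. Choose $V_0:\mathbb R^n\to F'$ with
$$\|V_0e_k\|=\|U_0e_k\|,\qquad\langle V_0e_k,U_0e_k\rangle=\|U_0e_k\|^2.$$
The matrix $M=(\langle V_0e_j,U_0e_k\rangle)_{j,k}$ has trace $\sigma^2$. By polar decomposition, $MO=S^2$ for some orthogonal $O$ and some symmetric $S\ge0$. The number $\tau=\operatorname{tr}S^2$ is the trace norm of $M$, so $\tau\ge\sigma^2$.

For every $b$ we have
$$|Sb|^2=\langle V_0b,U_0Ob\rangle\le\|V_0b\|\,\|U_0Ob\|.$$
Consequently, for every $\lambda>0$,
$$|Sb|\le\lambda\|V_0b\|+\lambda^{-1}\|U_0Ob\|.$$
Apply Lemma 5 with perturbation space $l^2_n$ and with $W=U=S$, $V=\lambda V_0$, and $N(b)=\lambda^{-1}\|U_0Ob\|$. Since $\ell(S)\le\sigma(S)=\sqrt\tau$, we obtain
$$\tau\le L\lambda\sigma\sqrt\tau+c_0L\lambda^{-1}\ell(U_0)\sqrt\tau .$$
Take $\lambda=1/(2L)$ and use $\sigma\le\sqrt\tau$. This gives $\sigma(U_0)\le4c_0L^2\ell(U_0)$. ∎

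## 6. SPLITTING OF GAUSSIAN VECTORS

In this section $Z$ is a Banach space of finite cotype. We use this hypothesis only in the following form. There are numbers $\omega_m\to0$ such that
$$\frac1m\sum_{j=1}^m\|z_j\|\le\omega_m\,\mathbb E\Bigl\|\sum_{j=1}^mr_jz_j\Bigr\|\qquad(z_j\in Z), \tag{6.1}$$
where the $r_j$ are independent random signs. Cotype $q$ gives $\omega_m=O(m^{-1/q})$.

**THEOREM 7.** *Let $Z$ have finite cotype, and let $\delta>0$. There is a constant $C=C(Z,\delta)$ with the following property. For every $n$ and every linear $W:\mathbb R^n\to Z$ with $\ell(W)\le1$, there are a linear map $V:\mathbb R^n\to l^2_{n+1}$ and a seminorm $N$ on $\mathbb R^n$ such that*
$$\|Wb\|\le|Vb|+N(b)\quad(b\in\mathbb R^n),\qquad\sigma(V)\le C,\qquad\mathbb EN(g)\le\delta .$$

The proof needs two lemmas. Fix $W$ with $\ell(W)\le1$, and define
$$\eta(\varepsilon)=\inf_m(\omega_m+m\varepsilon),\qquad\theta(\varepsilon)=\inf_k2\omega_k\bigl(1+2k\eta(\varepsilon)\bigr).$$
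Both functions tend to $0$ with $\varepsilon$, and neither depends on $n$ or $W$. Inequalities between symmetric matrices refer to their quadratic forms.

**LEMMA 8.** *Let $S$ be a random symmetric $n\times n$ matrix with $0\le S\le I$ and $\mathbb ES\le\varepsilon I$. Then $\mathbb E\,\ell(WS)\le\eta(\varepsilon)$.*

*Proof.* Let $S_1,\dots,S_m$ be independent copies of $S$. Put
$$\Pi_0=I,\qquad\Pi_j=\Pi_{j-1}(I-S_j),\qquad B_j=\Pi_{j-1}S_j .$$
Since $S_j^2+(I-S_j)^2\le I$, we have $B_jB_j^T+\Pi_j\Pi_j^T\le\Pi_{j-1}\Pi_{j-1}^T$. Summing gives $\sum_jB_jB_j^T\le I$.

Take standard Gaussian vectors $g^1,\dots,g^m$, independent of each other and of the $S_j$. Conditionally on the $S_j$, the vector $\sum B_jg^j$ is centered Gaussian with covariance at most $I$. Hence $\mathbb E\|\sum WB_jg^j\|\le1$. By symmetry of the $g^j$ and (6.1),
$$\frac1m\sum_j\mathbb E\,\ell(WB_j)\le\omega_m .$$

On the other hand, $\mathbb E[B_j\mid S_j]=(I-\mathbb ES)^{j-1}S_j$, which differs from $S_j$ by at most $m\varepsilon$ in operator norm. Jensen's inequality and the bound $\ell(WB)\le\|B\|$ give
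$$\mathbb E\,\ell(WB_j)\ge\mathbb E\,\ell(WS)-m\varepsilon .$$
Combining the two estimates proves the lemma. ∎

We next use three known results. Let $\gamma_n$ be the law of $g$.

(G1) *Caffarelli's contraction theorem* [6]. A probability measure with a positive log-concave density with respect to $\gamma_n$ is the image of $\gamma_n$ under a $1$-Lipschitz map $T$ which is the gradient of a convex function. In particular, $DT$ is symmetric and $0\le DT\le I$ almost everywhere.

(G2) *The Gaussian Poincaré inequality.* For Lipschitz $f:\mathbb R^n\to\mathbb R$, we have $\operatorname{Var}f(g)\le\mathbb E|\nabla f(g)|^2$.

(G3) *Pisier's inequality* [22, Theorem 2.2]. For a Lipschitz map $f$ from $\mathbb R^n$ to a finite-dimensional normed space,
$$\mathbb E\|f(g)-\mathbb Ef(g)\|\le\tfrac\pi2\,\mathbb E\,\ell(Df(g)).$$

The idea of dividing $\gamma_n$ by log-concave weights of the form (6.4) below, and applying (G1) to the pieces, is taken from Hua, Song, and Tudose [12].

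**LEMMA 9.** *Let $p_1,\dots,p_M$ be positive log-concave functions on $\mathbb R^n$ with sum $1$. Put*
$$w_i=\mathbb Ep_i(g),\qquad b_i=w_i^{-1}\mathbb E[p_i(g)g].$$
*If $\sum_iw_ib_ib_i^T\le\varepsilon I$, then $\sum_iw_i\|Wb_i\|\le\theta(\varepsilon)$.*

*Proof.* Let $T_i$ be the map given by (G1) for the measure $w_i^{-1}p_i\gamma_n$. Then $\mathbb ET_i(g)=b_i$. Let $\iota$ be a random index with law $(w_i)$, independent of $g$. Since $\sum p_i=1$, the vector $T_\iota(g)$ is standard Gaussian.

For a unit vector $v$, (G2) and the inequality $(DT_i)^2\le DT_i$ give
$$1=\sum_iw_i\bigl(\langle v,b_i\rangle^2+\operatorname{Var}\langle v,T_i(g)\rangle\bigr)\le\varepsilon+\mathbb E\langle DT_\iota(g)v,v\rangle .$$
Thus $S=I-DT_\iota(g)$ satisfies the hypotheses of Lemma 8.

Apply (G3) to $W\circ(I-T_i)$, whose Gaussian mean is $-Wb_i$, and average over $i$. This yields
$$\mathbb E\|W(g+b_\iota-T_\iota(g))\|\le\tfrac\pi2\,\mathbb E\,\ell(WS)\le2\eta(\varepsilon).$$
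Since $T_\iota(g)$ has the same law as $g$, every fixed $\xi\in\mathbb R^n$ satisfies
$$\mathbb E\|W(\xi+b_\iota+g)\|\le\mathbb E\|W(\xi+g)\|+2\eta(\varepsilon). \tag{6.2}$$

Let $\xi_1,\dots,\xi_k$ be independent copies of $b_\iota$, independent of $g$. Jensen's inequality and $k$ conditional applications of (6.2) give
$$\mathbb E\Bigl\|\sum_jW\xi_j\Bigr\|\le\mathbb E\Bigl\|W\Bigl(\sum_j\xi_j+g\Bigr)\Bigr\|\le1+2k\eta(\varepsilon).$$
The $\xi_j$ are centered, because $\sum w_ib_i=\mathbb Eg=0$. By symmetrization, inserting random signs increases the left side by a factor of at most $2$. Now (6.1) gives $\mathbb E\|Wb_\iota\|\le2\omega_k(1+2k\eta(\varepsilon))$. ∎

*Proof of Theorem 7.* Choose $\varepsilon>0$ with $\theta(\varepsilon^2)\le\delta/4$. We show that $C=\delta/\varepsilon$ works.

Choose $t_1,\dots,t_M\in\mathbb R^n$ such that
$$\max_i\langle t_i,b\rangle\le\|Wb\|\le2\max_i\langle t_i,b\rangle\qquad(b\in\mathbb R^n).$$
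Then choose $\lambda>0$ with $\lambda\log M\le\delta/4$.

For an $n\times(n+1)$ matrix $B$ and vectors $h_1,\dots,h_M\in\mathbb R^{n+1}$, put
$$a_i(b)=\langle t_i-Bh_i,b\rangle+\frac\varepsilon2|h_i|^2,$$
$$\Psi(B,h)=\lambda\,\mathbb E\log\sum_ie^{a_i(g)/\lambda}+\frac\varepsilon2\|B\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We have
$$\Psi(B,h)\ge\mathbb E\max_ia_i(g)+\frac\varepsilon2\|B\|_{HS}^2\ge\frac\varepsilon2\Bigl(\max_i|h_i|^2+\|B\|_{HS}^2\Bigr). \tag{6.3}$$
So the continuous function $\Psi$ attains its minimum. Fix a minimizer $(B,h)$ and set
$$p_i(b)=e^{a_i(b)/\lambda}\Big/\sum_je^{a_j(b)/\lambda}. \tag{6.4}$$
These functions are positive and have sum $1$. They are log-concave, since $\log p_i$ is an affine function minus a convex one. Let $w_i,b_i$ be as in Lemma 9.

*First-order conditions.* Regard the first term of $\Psi$ as a function of the vectors $u_i=Bh_i$ and the scalars $\alpha_i=\frac\varepsilon2|h_i|^2$. It is continuously differentiable. At our point, its gradient in $u_i$ is $-w_ib_i$ and its derivative in $\alpha_i$ is $w_i$. Stationarity in $h_i$ therefore gives
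$$B^Tb_i=\varepsilon h_i . \tag{6.5}$$
Together with stationarity under scalar multiplication of $B$, this gives
$$\varepsilon\sum_iw_i|h_i|^2=\sum_iw_i\langle Bh_i,b_i\rangle=\varepsilon\|B\|_{HS}^2. \tag{6.6}$$

*The covariance bound.* Here we use the spare column of $B$, a device familiar from low-rank semidefinite programming [5]. Choose a unit vector $e\in\ker B$. By (6.5), it is orthogonal to every $h_i$.

Given $v\in\mathbb R^n$, scalars $\beta_i$, and $s\ge0$, replace $B$ by $B+\sqrt s\,ve^T$ and $h_i$ by $h_i+\sqrt s\,\beta_ie$. The quantities $Bh_i$, $|h_i|^2$, and $\|B\|_{HS}^2$ then change by exactly $s\beta_iv$, $s\beta_i^2$, and $s|v|^2$. The right derivative of $\Psi$ at $s=0$ is nonnegative, so
$$-\sum_iw_i\beta_i\langle v,b_i\rangle+\frac\varepsilon2\sum_iw_i\beta_i^2+\frac\varepsilon2|v|^2\ge0 .$$
Taking $\beta_i=\langle v,b_i\rangle/\varepsilon$ gives $\sum w_i\langle v,b_i\rangle^2\le\varepsilon^2|v|^2$. By Lemma 9,
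$$\sum_iw_i\langle t_i,b_i\rangle\le\sum_iw_i\|Wb_i\|\le\theta(\varepsilon^2)\le\delta/4. \tag{6.7}$$

*The minimum value.* Pointwise we have
$$\lambda\log\sum_ie^{a_i/\lambda}=\sum_ip_ia_i-\lambda\sum_ip_i\log p_i\le\sum_ip_ia_i+\lambda\log M .$$
Taking expectations gives
$$\Psi(B,h)\le\sum_iw_i\langle t_i,b_i\rangle+\lambda\log M-\sum_iw_i\langle Bh_i,b_i\rangle+\frac\varepsilon2\sum_iw_i|h_i|^2+\frac\varepsilon2\|B\|_{HS}^2 .$$
The last three terms cancel by (6.6). Hence (6.7) gives $\Psi(B,h)\le\delta/2$.

*The splitting.* Put $\rho=\max_i|h_i|$ and $N_0(b)=\max_i\langle t_i-Bh_i,b\rangle$. By (6.3),
$$\mathbb EN_0(g)\le\delta/2,\qquad\varepsilon\rho\|B\|_{HS}\le\delta/2 .$$
By the choice of the $t_i$,
$$\tfrac12\|Wb\|\le N_0(b)+\rho|B^Tb|.$$
Add this inequality for $b$ and for $-b$. The seminorm $N(b)=N_0(b)+N_0(-b)$ and the map $V=2\rho B^T$ then have all the required properties. ∎

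## 7. TYPE OF THE PERTURBATION SPACE

**THEOREM 10.** *Let $(Y,E)$ be a Lipschitz pair of infinite-dimensional spaces, with $Y$ B-convex. Then $Y$ has type 2 and $E$ has cotype 2.*

*Proof.* The assertion about $E$ is Proposition 6.

By Dvoretzky's theorem, the subspace $E_0$ of Lemma 4 contains every $l^2_m$ with distortion at most $2$. Hence there is $L$ with $\Lambda(Y,\widehat{l^2_m})<L$ for all $m$. Let $K$ be as in (B2), and put $\delta=1/(2c_0KL)$. By (B1), Theorem 7 applies to $Z=Y'$. Let $C=C(Y',\delta)$.

Given $U:\mathbb R^n\to Y$, choose $W$ by (B2), and then choose $V$ and $N$ by Theorem 7. Lemma 5, with $F=l^2_{n+1}$, gives
$$\frac{\ell(U)}K\le LC\sigma(U)+c_0L\delta\,\ell(U)=LC\sigma(U)+\frac{\ell(U)}{2K}.$$
Therefore $\ell(U)\le2KLC\,\sigma(U)$, with a constant independent of $n$ and $U$. ∎

*Remark.* B-convexity cannot be omitted from either conclusion, since $(l^1,E)$ is a Lipschitz pair for every $E$.

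## 8. SPACES WHICH ARE NOT B-CONVEX

A Banach space is *injective* if it is complemented in every Banach space containing it.

**PROPOSITION 11.** *If $(Y,E)$ is a Lipschitz pair and $E$ is not B-convex, then $Y'$ is injective.*

*Proof.* The subspace $E_0$ of Lemma 4 is not B-convex either. So there is $L$ with $\Lambda(Y,l^1_m)<L$ for all $m$.

Let $G\subseteq Y'$ be a finite-dimensional subspace. Choose $m$ and a linear map $j:G\to l^\infty_m$ with $\|f\|\le\|jf\|\le2\|f\|$. By the Hahn–Banach theorem,
$$A(y)=\{x\in l^1_m:\langle jf,x\rangle=f(y)\text{ for all }f\in G\}$$
is a process of norm at most $1$. Let $s$ be an $L$-Lipschitz selection.

We linearize $s$ by the classical averaging argument (cf. [2, Chap. 7]). Fix a translation-invariant mean on the additive group of $Y$. Let $Ty$ be the coordinatewise mean of the bounded function $z\mapsto s(z+y)-s(z)$. Then $T$ is additive and $\|Ty\|\le L\|y\|$, so $T$ is linear. Moreover, $\langle jf,Ty\rangle=f(y)$ for $f\in G$. Thus the adjoint $T'$ satisfies $T'jf=f$ on $G$.

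Now let $Y'\subseteq Z$. Extend $j$ coordinatewise to $\tilde\jmath:Z\to l^\infty_m$ with $\|\tilde\jmath\|\le2$. The operator $T'\tilde\jmath:Z\to Y'$ has norm at most $2L$ and is the identity on $G$. Direct the subspaces $G$ by inclusion. Any pointwise weak* cluster point of these operators is a bounded projection of $Z$ onto $Y'$. ∎

**PROPOSITION 12.** *Let $(E,E)$ be a Lipschitz pair, with $E$ not B-convex. Then $E$ contains a copy of $l^1$. If, in addition, $E$ is separable or complemented in its bidual, then $E$ is isomorphic to some $l^1(\Gamma)$.*

*Proof.* By Proposition 11, $E'$ is an infinite-dimensional injective space. Such a space contains $c_0$ [20], and so $E$ contains $l^1$ by the Bessaga–Pełczyński theorem [3]. It follows that $(E,l^1)$ is a Lipschitz pair. This has the following consequence.

$(*)$ *Let $T:E\to Z$ be a bounded operator into a separable Banach space, let $Q:l^1\to Z$ be a bounded linear surjection, and let $X\subseteq E$ be a separable closed subspace. Then there is a bounded operator $R:X\to l^1$ with $QR=T|_X$.*

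To see this, take a Lipschitz selection $s$ of the process $y\mapsto Q^{-1}(Ty)$. A Lipschitz map from a separable Banach space to a space with the Radon–Nikodým property is Gâteaux differentiable at some point [2, Theorem 6.42]. Let $R$ be such a derivative of $s|_X$. Differentiating $Qs=T$ proves $(*)$.

If $E$ is separable, apply $(*)$ with $X=Z=E$ and $T=I$. Then $E$ is isomorphic to an infinite-dimensional complemented subspace of $l^1$. By Pełczyński's theorem [20], it is isomorphic to $l^1$.

Suppose instead that $E$ is complemented in $E''$. The injective space $E'$ is complemented in some $l^\infty(J)$, whose dual is a space $L^1(\mu)$. We may therefore regard $E$ as the range of a bounded projection $P$ on $L^1(\mu)$.

Every separable closed subspace $X\subseteq E$ lies in a separable closed sublattice $Z$ of $L^1(\mu)$, and $Z$ is the range of a contractive projection. Apply $(*)$ to the restriction of that projection to $E$. Then $QR$ is the inclusion of $X$ in $Z$, so $R$ embeds $X$ in $l^1$. The Radon–Nikodým property is determined by separable subspaces, so $E$ has this property.

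Write $L^1(\mu)$ as an $l^1$-sum of spaces $L^1(\mu_\alpha)$ with finite measures $\mu_\alpha$. By the Lewis–Stegall theorem ([15]; see [9, Theorem III.1.8]), each restriction $P:L^1(\mu_\alpha)\to E$ factors through $l^1$, with factors of norms at most $1$ and $2\|P\|$. Hence $P$ factors through some $l^1(\Delta)$, and $E$ is isomorphic to a complemented subspace of $l^1(\Delta)$. By Köthe's theorem [13], every such subspace is isomorphic to some $l^1(\Gamma)$. ∎

## 9. CONCLUSION

*Proof of Theorem 1.* Assume (4). Then Proposition 2 provides the Lipschitz pairs needed for the following two applications of Lemma 3. For (1), use
$$G=\{(y,(x,r)):\Phi(x,y)\le r\}.$$
The component $r(y)$ of the resulting selection is bounded near $0$. For (2), use
$$G=\{(z,c):c\in C,\ c-z\in D\},$$
and put $d(z)=c(z)-z$.

To deduce (3) from (1), take $\Phi(x,y)=0$ when $x\in A(y)$ and $\Phi(x,y)=\infty$ otherwise, and then use (2.1).

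To deduce (3) from (2), we follow the passage from bifunctional to Fenchel duality in [19, Section 7]. Let $C$ be the graph of $A$ and let $D=\{0\}\times E$, so that $C-D=E\times E$. Then $c(y,0)=(y,s(y))$ for a Lipschitz selection $s$ near $0$, and (2.1) applies again.

Finally assume (3). If $E$ is finite-dimensional, (4) is clear. If $E$ is infinite-dimensional and B-convex, Theorem 10 gives type 2 and cotype 2, so $E$ is isomorphic to a Hilbert space by Kwapień's theorem. If $E$ is not B-convex, it contains $l^1$ by Proposition 12. By hypothesis it is then separable or complemented in its bidual, and the same proposition gives (4). ∎

*Remarks.* (1) Condition $(\mathrm R)_B$ fails to imply $(\mathrm L)_B$ when $Y=E$ is $L^p[0,1]$ with $1\le p\le\infty$ and $p\ne2$, or $l^p$ with $1<p\le\infty$ and $p\ne2$. The same holds for $c_0$, for $C[0,1]$, and for the space of measures on $[0,1]$. It also holds for every reflexive space not isomorphic to a Hilbert space, including the non-Hilbertian weak Hilbert spaces.

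(2) With no hypothesis on the Banach space $E$, each of (1)–(3) implies that either $E$ is isomorphic to a Hilbert space, or $E'$ is injective and $E$ contains $l^1$. We have not determined whether $E$ must be isomorphic to some $l^1(\Gamma)$ in the second case when it is neither separable nor complemented in its bidual.

(3) A process $A:E\rightrightarrows E$ with linear graph amounts to an operator $E\to E/A(0)$, and a selection is a lifting of that operator. The cones in Lemma 5 are not subspaces. Theorem 1 therefore does not classify the spaces for which only these linear lifting problems are solvable.
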